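# Tail Probabilities for an Adaptively Chosen Spline Basis Function: The Error of the Rice and Euler Characteristic Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo and Wahba described the cost of an adaptively chosen spline basis function by the supremum of a limiting Gaussian process, and gave the leading term of its tail. For sufficiently smooth processes, the Rice and Euler characteristic formulas are known to give this tail with exponentially small relative error. Linear splines produce processes with only one derivative, and the error in this rougher case is determined here. We consider a unit variance Gaussian process on an interval or a closed manifold, with a regular induced metric and no perfectly correlated pair of points, whose derivative is uniformly locally like fractional Brownian motion of index $\alpha/2$, $0<\alpha<2$. Stationarity is not required. As the level $u$ tends to infinity, the formulas overestimate the tail by a relative amount asymptotic to a positive constant times $u^{-2\alpha/(2-\alpha)}$. The constant is found explicitly for linear splines in one variable and for periodic tensor products. With a uniform design, the relative error is asymptotic to $1/(10u^2)$ for the periodic linear spline, and to $8/(9u^2)$ for a MARS knot kept away from the endpoints.

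Key words and phrases: Adaptive splines, MARS, supremum of a Gaussian field, Rice formula, tube formula, expected Euler characteristic.

## 1 Introduction

Procedures such as MARS (Friedman (1991)) and Hybrid Adaptive Splines (Luo and Wahba (1995)) choose each basis function by searching over a knot, and have to make allowance for the search. Luo and Wahba studied the reduction in the residual sum of squares when one such function is fitted to noise. Their Proposition 2.3.1 shows, for periodic linear and cubic splines, that the reduction converges in distribution to $\sup Z^2$ for a Gaussian process $Z$. Their Proposition 2.3.2 says that $P\{\sup|Z|>u\}$, with the supremum taken over a subinterval, is asymptotic to a constant times $e^{-u^2/2}$.

A good deal more is known about such probabilities. In one dimension, Rice's formula for the expected number of crossings gives an upper bound; see Naiman (1986), Davies (1987) and Knowles and Siegmund (1989). Its counterpart in higher dimensions is the expected Euler characteristic of the excursion set, or equivalently the tube formula (Sun (1993), Takemura and Kuriki (2002)). For smooth processes these formulas have exponentially small relative error (Piterbarg (1981), Taylor, Takemura and Adler (2005)). Azaïs, Bardet and Wschebor (2002) found the next term for a class of stationary processes with a finite eighth spectral moment.

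These accuracy results need at least two derivatives. The process attached to a linear spline has only one, since its derivative is locally Brownian. For processes of this kind we know of no earlier result giving the exact order of the error. Takemura and Kuriki (2003) showed that the tube formula can fail after its leading term, but there the cause is the shape of the index set.

In this paper we find the order of the error and its constant. When the increments of the derivative over a distance $h$ have variance of order $|h|^\alpha$, in the uniform sense specified in Section 2, the relative error is of exact order $u^{-2\alpha/(2-\alpha)}$. For the periodic linear spline of Luo and Wahba, searched over the whole circle, the result reads

$$P\{\sup|Z|>u\}=\frac{\sqrt{60}}{\pi}\,e^{-u^2/2}\Big(1-\frac1{10u^2}+o(u^{-2})\Big).$$

Two arguments are used. The first, for an interval or a circle, counts repeated upcrossings as in the record method of Rychlik (1990). It gives explicit constants for linear splines. The second works on closed manifolds of any dimension, and shows exactly how many terms of the Euler characteristic formula remain valid. It replaces $Z$ by a smooth field with a small, rapidly oscillating perturbation. The replacement uses the interpolation method of Slepian (1962), which Piterbarg (1981) applied to smooth processes, with the maximum smoothed as in Chatterjee (2005). The main work is to bound the interpolation error without losing more than a constant factor.

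Both results are proved in Section 2. One-dimensional spline bases are treated in Section 3, and the torus and the sphere in Section 4.

## 2 The tail of the model sum of squares

### 2.1 The limiting process

Consider the model $y_i=aR(x_i,t)+e_i$, $i=1,\dots,n$, where $t$ ranges over a compact set $T$ and the $e_i$ are i.i.d. $N(0,1)$. When $a=0$, the model sum of squares is $\sup_tV_n(t)^2$, where

$$V_n(t)=\sum_iR(x_i,t)e_i\Big/\Big(\sum_iR(x_i,t)^2\Big)^{1/2}.$$

Suppose that $R$ is bounded, continuous and uniformly Lipschitz in $t$, that the design has a limiting distribution, and that $R_t=R(\cdot,t)$ is nonzero in the corresponding $L_2$ space. The covariances of $V_n$ then converge, and its increments are uniformly Lipschitz in mean square. As in Luo and Wahba (1995), $V_n$ converges weakly to a centered Gaussian process $Z$ with correlation

$$r(s,t)=\langle R_s,R_t\rangle/(\|R_s\|\,\|R_t\|).$$

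If fixed regressors are present, $R_t$ is replaced by its residual. All our results concern limiting processes of this kind. We write $M=\sup Z$ and $\bar\Phi(u)=P\{N(0,1)>u\}$.

Fix $0<\alpha<2$ and $\alpha/2<\theta<1$, and put

$$\gamma=\frac{2\alpha}{2-\alpha},\qquad \ell=u^{-2/(2-\alpha)},\qquad \eta=u\ell^2 .$$

Then

$$u\ell=\ell^{\alpha/2},\qquad \eta=\ell^{1+\alpha/2},\qquad u\eta=\ell^\alpha=u^{-\gamma}. \tag{1}$$

Near a peak of height $u$, the roughness of $Z$ competes with the curvature of the peak over distances of order $\ell$ and heights of order $\eta$.

A quantity is called *negligible* if it is $O(u^{-k}e^{-u^2/2})$ for every $k$. A variable $Q$ has a *Gaussian tail* if $P\{Q>y\}\le Ce^{-cy^2}$ for $y>0$. Here and below $c$ and $C$ are positive constants which do not depend on $u$. We need two standard consequences of Dudley's entropy bound and the Borell–TIS inequality (Adler and Taylor (2007), Chapters 1 and 2).

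**(E1)** Let $X$ be a continuous centered Gaussian field, possibly vector valued, on a set $B\subset\mathbb R^d$ containing $0$. Suppose $E|X(0)|^2\le K$ and $E|X(x)-X(y)|^2\le K|x-y|^\alpha$. Then $\sup_B|X(x)|/(1+|x|)^\theta$ has a Gaussian tail, with constants independent of $B$. Indeed, the supremum of $|X|$ over $|x|\le2^k$ is $2^{k\alpha/2}$ times a variable with a Gaussian tail, and one sums over $k$.

**(E2)** Let $Z$ have unit variance and be Lipschitz in mean square on a compact interval or manifold. The probability that $Z(s)>u-1$ and $Z(t)>u-1$ for some pair with $r(s,t)\le1-c$ is negligible. This follows by applying the Borell–TIS inequality to $Z(s)+Z(t)$. If $\min r>-1$, the same argument for $Z(s)-Z(t)$ gives

$$P\{\sup|Z|>u\}=2P\{M>u\}+\text{negligible}. \tag{2}$$

### 2.2 Searching over an interval or a circle

Let $B$ be fractional Brownian motion with $EB(x)^2=x^\alpha$, and define

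$$V_\alpha=\sup_{x>0}\Big(\frac1x\int_0^xB(y)\,dy-\frac x2\Big),\qquad J_\alpha=\frac12EV_\alpha^2 .$$

The variable $V_\alpha$ is nonnegative and not identically zero, and it has all moments by (E1). Thus $0<J_\alpha<\infty$.

**Proposition 2.2.1** Let $T$ be a compact interval ($\chi=1$) or a circle ($\chi=0$). Let $Z$ be a centered, unit variance, mean square differentiable Gaussian process on $T$, with $|r(s,t)|<1$ for $s\ne t$. Suppose that $\lambda(t)=EZ'(t)^2$ is positive and Lipschitz. Suppose also that, for a continuous function $\sigma\ge0$,

$$E(Z'(t+h)-Z'(t))^2=(\sigma^2(t)+o(1))|h|^\alpha\quad\text{as }h\to0,\text{ uniformly in }t. \tag{3}$$

Then, as $u\to\infty$,

$$P\{\sup|Z|>u\}=2\chi\bar\Phi(u)+\frac{e^{-u^2/2}}{\pi}\Big\{\int_T\lambda^{1/2}dt-\frac{J_\alpha}{u^{\gamma}}\int_T\Big(\frac{\sigma^2}{\lambda^{1+\alpha/2}}\Big)^{2/(2-\alpha)}\lambda^{1/2}dt+o(u^{-\gamma})\Big\}. \tag{4}$$

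Moreover $J_1=1/24$.

Proof: Take the arc length $\int\lambda^{1/2}dt$ as parameter. Since $\lambda$ is Lipschitz and $\alpha<2$, condition (3) still holds, with $\sigma^2$ replaced by $\sigma^2\lambda^{-1-\alpha/2}$. So we may assume that $\lambda=1$ and that $T$ has length $L$. By (3), the paths are continuously differentiable.

For fixed $t$, regress on the independent standard normal variables $Z(t)$ and $Z'(t)$:

$$Z(t-s)=r(t,t-s)Z(t)-b(s)Z'(t)+W(s).$$

Because $EZ'(s)Z'(t)=1+O(|s-t|^\alpha)$, we have, uniformly in $t$,

$$b(s)=s+O(s^{1+\alpha}),\qquad 1-r(t,t-s)=s^2/2+O(s^{2+\alpha}).$$

Fix $\delta_0<L/4$ so small that both quantities are within a factor 2 of their leading terms for $0<s\le\delta_0$.

Let $N$ count the upcrossings of $u$. Let $N^*$ count those upcrossings $t$ for which $Z(t-s)>Z(t)$ for some $0<s\le\delta_0$ with $t-s\in T$. By the theorems of Sard and Fubini, almost every $u$ is almost surely neither a critical value nor an endpoint value of $Z$. We first consider such $u$.

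Unless the set $\{Z\ge u\}$ has diameter at least $\delta_0$,

$$1\{M>u\}=\chi\,1\{Z>u\text{ at the left endpoint}\}+N-N^*.$$

In all cases $0\le N-N^*\le L/\delta_0+1$, because the upcrossings not counted by $N^*$ are at least $\delta_0$ apart. Hence (E2) and Rice's formula give

$$P\{M>u\}=\chi\bar\Phi(u)+\frac{L}{2\pi}e^{-u^2/2}-EN^*+\text{negligible}. \tag{5}$$

Given $Z(t)=u$ and $Z'(t)=v>0$, the point $t$ is counted by $N^*$ exactly when $v<U_t$, where

$$U_t=\sup_s\frac{W(s)-u(1-r(t,t-s))}{b(s)}\ge0$$

and $s$ has the same range as before. Apply the change of variables formula to each path and take expectations. This gives, for almost every $u$,

$$EN^*=\frac{e^{-u^2/2}}{2\pi}\int_TE\int_0^{U_t}ve^{-v^2/2}dv\,dt=\frac{e^{-u^2/2}}{2\pi}\int_TE\big(1-e^{-U_t^2/2}\big)dt. \tag{6}$$

Put $B_\ell(x)=\ell^{-\alpha/2}W'(\ell x)$. Its increments have variance at most $C|x-y|^\alpha$, since regression reduces variance. Also, $W'(s)$ differs from $Z'(t)-Z'(t-s)$ by a variable with standard deviation $O(s+s^\alpha)=o(s^{\alpha/2})$. So for each interior $t$, (3) implies that $B_\ell$ converges weakly to $\sigma(t)B$ on compact intervals. By (1),

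$$\ell^{-\alpha/2}U_t=\sup_x\frac{\ell x}{b(\ell x)}\Big(\frac1x\int_0^xB_\ell(y)dy-\frac{1-r(t,t-\ell x)}{\ell^2x}\Big).$$

By (E1), the expression in parentheses is at most $Q(1+x)^\theta-x/4$, where $Q$ has a Gaussian tail uniformly in $t$ and $u$. This confines the supremum to a tight range of $x$ and bounds all its moments uniformly. It therefore converges, in distribution and in moments, to

$$\sup_{x>0}\Big(\frac{\sigma(t)}x\int_0^xB(y)dy-\frac x2\Big).$$

By scaling, this variable has the law of $\sigma(t)^{2/(2-\alpha)}V_\alpha$. The last integral in (6) is thus $\ell^\alpha\{J_\alpha\int\sigma^{4/(2-\alpha)}dt+o(1)\}$.

Together with (2) and (5), this proves (4) outside a null set of levels. Right continuity in $u$ extends it to all levels. The value of $J_1$ is computed in the Appendix. ■

### 2.3 Searching over a manifold

Now let $T$ be a compact smooth $d$-dimensional manifold without boundary, with a smooth Riemannian metric $g$, distance $D$ and volume element $dt$. Let $Z$ be a continuous, centered, unit variance Gaussian field on $T$, with $|r(s,t)|<1$ for $s\neq t$. Assume that, uniformly in $t$ as the tangent vector $h$ tends to zero,

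$$r(t,\exp_th)=1-\tfrac12|h|^2+\kappa_t(h)+o(|h|^{2+\alpha}). \tag{7}$$

We assume that $\kappa_t(h)$ is continuous in $(t,h)$, and that each $\kappa_t$ has the form

$$\kappa(h)=\int_{|e|=1}|e\cdot h|^{2+\alpha}\,\nu(de) \tag{8}$$

for a finite nonnegative measure $\nu$. Examples are $|h|^{2+\alpha}$ and $\sum_i|h_i|^{2+\alpha}$.

The Euler characteristic formula is

$$\mathcal E_g(u)=\sum_{j=0}^d\mathcal L_j(g)\rho_j(u),\qquad \rho_0=\bar\Phi,\qquad \rho_j(u)=(2\pi)^{-(j+1)/2}He_{j-1}(u)e^{-u^2/2}\quad(j\ge1).$$

The $He_j$ are the monic Hermite polynomials. The $\mathcal L_j(g)$ are the Lipschitz–Killing curvatures, which are integrals of polynomials in the curvature of $g$; in particular $\mathcal L_d$ is the volume. The formula depends only on $g$, so it makes sense even when $Z$ has no Hessian.

We next define the constant in the error term. For a finite measure $\mu$ of compact support on $\mathbb R^d$, let $Y_\mu$ be the centered stationary Gaussian field with covariance $\int\cos(\omega\cdot h)\mu(d\omega)$. Put

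$$\kappa_\mu(h)=\int\{\cos(\omega\cdot h)-1+\tfrac12(\omega\cdot h)^2\}\,\mu(d\omega),$$

$$H(\mu)=\tfrac12E|\nabla Y_\mu(0)|^2-E\sup_h\{Y_\mu(h)-\tfrac12|h|^2\}. \tag{9}$$

A function $\kappa$ of the form (8) has the same integral representation as $\kappa_\mu$. Its measure is $c_\alpha\nu(de)\,p^{-3-\alpha}dp$, in polar coordinates $\omega=pe$. Let $\mu^n_\kappa$ be the restriction of this measure to $1/n\le|\omega|\le n$, and set

$$H(\kappa)=\lim_{n\to\infty}H(\mu^n_\kappa).$$

**Proposition 2.3.1** The limit $H(\kappa)$ exists, is finite and depends only on $\kappa$. It is positive unless $\kappa=0$. Under the assumptions above, as $u\to\infty$,

$$P\{\sup|Z|>u\}=2\mathcal E_g(u)-2u^{-\gamma}\rho_d(u)\Big\{\int_TH(\kappa_t)\,dt+o(1)\Big\}. \tag{10}$$

The proof uses the following two classical results.

**Theorem** (Nash (1956)) A compact smooth Riemannian manifold has a smooth isometric embedding in some $\mathbb R^m$.

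The embedding can be taken into a unit sphere. To see this, apply to each coordinate the injective unit speed curve

$$x\mapsto(2m)^{-1/2}(\cos\omega x,\ \sin\omega x,\ \cos\sqrt2\omega x,\ \sin\sqrt2\omega x),\qquad 3\omega^2=2m.$$

For any smooth isometric embedding $\Theta$ we have $|\Theta(s)-\Theta(t)|^2=D^2+O(D^4)$, because geodesics have unit speed and bounded acceleration.

**Theorem** (Weyl (1939); for this form see Takemura and Kuriki (2002) and Adler and Taylor (2007), Chapters 10 and 12) Let $\Theta$ embed $(T,g)$ isometrically in a unit sphere. Let $w$ be standard normal in the orthogonal complement of $\Theta(t)$ and the tangent space at $t$, and let $A_w$ be the Hessian of $w\cdot\Theta$ at $t$. Then

$$(2\pi)^{-(d+1)/2}\int_T\int_u^\infty e^{-z^2/2}E\det(zI-A_w)\,dz\,dt=\mathcal E_g(u). \tag{11}$$

Fix a radius smaller than the injectivity radius of $T$. Let $\mathcal G(K)$ be the class of centered, unit variance, mean square differentiable Gaussian fields on $T$ such that

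$$D^2/K\le1-r\le KD^2,\qquad E|\nabla Z(x)-\nabla Z(y)|^2\le K|x-y|^\alpha .$$

The second bound is to hold in normal coordinates on every ball of the fixed radius. Such fields have $C^1$ paths. Put

$$\Gamma(s,t)=D(s,t)^2\big(1+D(s,t)/\ell\big)^2,\qquad \delta=\eta/u .$$

**Lemma 2.3.2** Suppose that $Z^0,Z^1\in\mathcal G(K)$ have correlations satisfying $|r^1-r^0|\le\epsilon\ell^\alpha\Gamma$, and that $|u'-u|\le\eta$. Then

$$P\{\max Z^1>u'+2\delta\}\le P\{\max Z^0>u'-2\delta\}+C\epsilon\ell^\alpha u^{d-1}e^{-u^2/2}+\text{negligible}.$$

The constants depend only on $K$, $\alpha$ and $(T,g)$, so the fields may depend on $u$.

Proof: *Interpolation.* Choose a $\delta/u^2$-net $\mathcal N$ of $T$ whose size is at most a power of $u$. Put $\beta=u/\delta$ and

$$F(Z)=\beta^{-1}\log\sum_{s\in\mathcal N}e^{\beta Z(s)}.$$

Let $\langle\cdot\rangle$ denote averaging over independent points $s,t\in\mathcal N$, drawn with weights proportional to $e^{\beta Z}$. For $Z\in\mathcal G(K)$, (E1) shows that $\sup|\nabla Z|\le u^2$ except with negligible probability. When this bound holds and $u$ is large, $|F-M|\le\delta$.

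Let $f$ increase smoothly from 0 to 1 on $[u'-\delta,u'+\delta]$, with $|f'|\le C/\delta$ and $|f''|\le C/\delta^2$. It is enough to compare $Ef(F(Z^1))$ with $Ef(F(Z^0))$. Take the two fields independent, and let $Z=\sqrt\tau Z^1+\sqrt{1-\tau}Z^0$, which belongs to $\mathcal G(K)$. Since $r^1-r^0$ vanishes on the diagonal, Gaussian integration by parts gives

$$\frac d{d\tau}Ef(F(Z))=\frac12E\big[(f''(F)-\beta f'(F))\langle r^1-r^0\rangle\big].$$

So it suffices to prove, for all $Z\in\mathcal G(K)$, that

$$\frac\beta\delta\,E\big[\langle\Gamma\rangle;\ |F-u'|\le\delta\big]\le Cu^{d-1}e^{-u^2/2}. \tag{12}$$

The quantity $\beta\Gamma/\delta$ is bounded by a power of $u$, so events of negligible probability may be discarded. We may therefore assume that $|M-u|\le2\eta$. By (E2), we may also assume that $\{Z>u-1\}$ has diameter less than $\delta_0/2$, where $\delta_0$ is a small constant chosen below.

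*Localization.* Cover $T$ by $O(\ell^{-d})$ balls of radius $\ell$ centered in $\mathcal N$. Consider the event that a maximizer of $Z$ lies in one given ball. Use normal coordinates $x$ about its center, and regress on the independent variables $z=Z(0)$ and $\xi=\nabla Z(0)$:

$$Z(x)=z\,r(x)+\xi\cdot b(x)+W(x).$$

The density of $\xi$ is bounded, and $b(0)$, $W(0)$ and $\nabla W(0)$ vanish. If $\delta_0$ is small enough, then for $|x|\le\delta_0$,

$$|x|^2/K\le1-r(x)\le K|x|^2,\qquad|\nabla r(x)|\le C|x|,\qquad\|\nabla b(x)-I\|\le1/4 .$$

The middle bound follows from $\nabla r(x)=E[(Z(0)-Z(x))\nabla Z(x)]$. By (E1) and (1),

$$Q=1+\sup_{|x|\le\delta_0}\frac{|\nabla W(x)|}{u\ell(1+|x|/\ell)^\theta}$$

has a Gaussian tail. It is independent of $(z,\xi)$.

The gradient of $Z$ vanishes at the maximizer, so $|\xi|\le C(|z|\ell+Qu\ell)$. It follows that $0\le M-z\le C(|z|\ell^2+Q\eta)$. Since $|z|\le2u+(M-z)$, we obtain $|z-u|\le CQ\eta$. Now

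$$P\{z\ge u-CQ\eta,\ Q>\log u\}\le e^{-u^2/2}E[e^{CQu\eta};\ Q>\log u],$$

which is negligible. So we may assume $Q\le\log u$, and then

$$e^{-z^2/2}\le Ce^{-u^2/2},\qquad|\xi|\le CQu\ell . \tag{13}$$

For $|x|=y\ell\le\delta_0$ we have

$$Z(x)-z\le\eta\{-cy^2+CQy(1+y)^\theta\}.$$

Thus $Z\le z-\eta$ outside the ball $B=\{|x|\le\varrho\ell\}$, where $\varrho=C_1Q^{1/(1-\theta)}$ and $C_1$ is a large constant. Beyond distance $\delta_0$ this holds because $Z\le u-1$ there.

The total weight of the net outside $B$ is consequently at most $|\mathcal N|e^{-\beta\eta}=|\mathcal N|e^{-u^2}$. Let $F_B$ and $\langle\cdot\rangle_B$ be defined using only $\mathcal N\cap B$. At negligible cost, we may replace $\langle\Gamma\rangle$ in (12) by $\langle\Gamma\rangle_B$, and the condition on $F$ by $|F_B-u'|\le2\delta$.

*Integration over the gradient.* Condition on $W$, which fixes $B$. Then $F_B$ is a smooth function of $(z,\xi)$, and $\partial_zF_B=\langle r\rangle_B\in[1/2,1]$. For each real $y$, define $\zeta(\xi)$ by $F_B(\zeta(\xi),\xi)=y$. Differentiating once and then twice gives

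$$\nabla\zeta=-\frac{\langle b\rangle_B}{\langle r\rangle_B},\qquad-\langle r\rangle_B\,\Delta\zeta=\frac\beta2\Big\langle\big|b(s)-b(t)+(r(s)-r(t))\nabla\zeta\big|^2\Big\rangle_B .$$

The first identity gives $|\nabla\zeta|\le C\varrho\ell$, which is small. The right side of the second is therefore at least $c\beta\langle D^2\rangle_B$. Since $\Gamma\le C\varrho^2D^2$ on $B\times B$,

$$0\le\beta\langle\Gamma\rangle_B\le C\varrho^2(-\Delta\zeta).$$

By the divergence theorem,

$$\int_{|\xi|\le CQu\ell}(-\Delta\zeta)\,d\xi\le C(Qu\ell)^{d-1}\varrho\ell .$$

Change variables from $z$ to $y$, so that $dz\le2\,dy$ and $|y-u'|\le2\delta$, and use (13). The contribution of the given ball to (12) is at most

$$Cu^{d-1}e^{-u^2/2}\,\ell^d\,E[\varrho^3Q^{d-1}].$$

The expectation is bounded. Summing over the $O(\ell^{-d})$ balls proves (12). ■

We now construct fields whose tails can be computed. Let $\mathcal M(A)$ be the set of finite, compactly supported measures $\mu$ such that $\int|\omega|^2(1-\cos\omega\cdot h)\mu(d\omega)\le A|h|^\alpha$ for all $h$.

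Take finitely many smooth 2-Lipschitz charts $x_j:U_j\to\mathbb R^d$, and smooth functions $\chi_j$, compactly supported in $U_j$, with $\sum\chi_j^2=1$. Take independent stationary fields $Y_j$ with spectral measures $\mu_j\in\mathcal M(A)$. Let $\mu_t$ be the spectral measure of the stationary field

$$h\mapsto\sum_j\chi_j(t)\,Y_j(dx_j(t)h)$$

on the tangent space at $t$. Note that $\mu_t\in\mathcal M(16A)$.

**Lemma 2.3.3** There are fields $X=X_u$ with the following properties as $u\to\infty$.

(a) $X\in\mathcal G(K)$ for all large $u$, where $K$ depends only on $A$, $\alpha$ and $(T,g)$.

(b) Uniformly for $s=\exp_th$ with $|h|=D(s,t)$, the correlation of $X$ is

$$1-\tfrac12|h|^2+\ell^{2+\alpha}\kappa_{\mu_t}(h/\ell)+o(1)\,\ell^\alpha\Gamma(s,t).$$

(c) If $u'=u+o(\eta)$, then

$$P\{\max X>u'\}=\mathcal E_g(u)-\ell^\alpha\rho_d(u)\Big\{\int_TH(\mu_t)dt+o(1)\Big\}.$$

Proof: Adding mass at the origin changes neither $\kappa_\mu$ nor $H(\mu)$. So assume that all the $\mu_j$ have the same mass $v$. Then $Y(t)=\sum\chi_j(t)Y_j(x_j(t)/\ell)$ has variance $v$.

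Let $\Lambda_t(h)=\int(\omega\cdot h)^2\mu_t(d\omega)$, a quadratic form depending smoothly on $t$. Choose $c_0>0$ such that $g-c_0\Lambda$ is positive definite. Let $\Theta_0$ and $\Theta_1$ be isometric embeddings of $g$ and $g-c_0\Lambda$ in unit spheres, with $\Theta_0$ fixed once and for all. Then

$$\Theta=\big((1-\ell^\alpha/c_0)^{1/2}\Theta_0,\ (\ell^\alpha/c_0)^{1/2}\Theta_1\big)$$

is such an embedding for $g_\ell=g-\ell^\alpha\Lambda$, and it converges smoothly to $(\Theta_0,0)$. With $\xi$ a standard normal vector independent of $Y$, define

$$S(t)=\xi\cdot\Theta(t),\qquad X=aS+\eta Y,\qquad a=(1-v\eta^2)^{1/2}.$$

(a) The field $S$ satisfies the bounds defining $\mathcal G(K)$, with constants determined by $\Theta_0$ once $u$ is large. The gradient of $\eta Y$ is

$$\ell^{\alpha/2}\sum\chi_j\,(dx_j)^{\top}\nabla Y_j(x_j/\ell)+\eta\sum Y_j(x_j/\ell)\nabla\chi_j .$$

Its variance is $O(\ell^\alpha)$, which settles the bounds on $1-r$ and the increments between distant points. In an increment between nearby points, the part in which the $\nabla Y_j$ are differenced has variance at most $CAD^\alpha$, by independence and $\sum\chi_j^2=1$. The remaining parts have variance $O(\ell^\alpha D^2)$. This proves (a).

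(b) If $|h|$ is bounded below, then $\ell^\alpha\Gamma\to\infty$ and there is nothing to prove. For small $h$,

$$\tfrac12E(S(s)-S(t))^2=\tfrac12|h|^2-\tfrac12\ell^\alpha\Lambda_t(h)+O(|h|^4+\ell^\alpha|h|^3),$$

and

$$\begin{aligned}\tfrac12E(Y(s)-Y(t))^2&=\frac v2\sum_j(\chi_j(s)-\chi_j(t))^2+\sum_j\chi_j(s)\chi_j(t)\int\Big(1-\cos\frac{\omega\cdot(x_j(s)-x_j(t))}\ell\Big)\mu_j(d\omega)\\&=\int\Big(1-\cos\frac{\omega\cdot h}\ell\Big)\mu_t(d\omega)+O(|h|^2+|h|^3/\ell^2).\end{aligned}$$

Combining these gives the expansion in (b), with error $O(|h|^4+\ell^\alpha|h|^3+\ell^{2+\alpha}|h|^2)$. This error is $o(1)\ell^\alpha\Gamma$.

(c) Let $z=\max S$ be attained at $t$. Then $\xi=z\Theta(t)+w$, where $w$ is orthogonal to $\Theta(t)$ and to the tangent space. For any $\xi$ of this form,

$$S(s)-z=-\tfrac z2|\Theta(s)-\Theta(t)|^2+w\cdot\Theta(s),\qquad|w\cdot\Theta(s)|\le C|w|D(s,t)^2. \tag{14}$$

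Hence there is $c_1>0$ such that $|w|<c_1z$ implies $S(s)-z\le-czD(s,t)^2$ for all $s$. On this region $(t,z,w)$ are one-to-one coordinates for $\xi$. Their density is

$$(2\pi)^{-(d+1)/2}e^{-z^2/2}\det(zI-A_w) \tag{15}$$

with respect to the volume of $g_\ell$, Lebesgue measure in $z$, and the standard normal law of $w$.

Put $u''=u'/a$, so that $u''=u+o(\eta)$. We may restrict attention to the region $z>u-1$, $|w|<c_1z$, for two reasons. First, if $z\le u-1$ and $\max X>u'$, then $\max|Y|>1/(4\eta)$. By (E1) on balls of radius $\ell$, this has probability at most $C\ell^{-d}e^{-c/\eta^2}$, which is negligible because $u\eta\to0$. Second, if $z>u-1$ and $|w|\ge c_1z$, then $|\xi|^2\ge(1+c_1^2)(u-1)^2$. This event is negligible, and so is the corresponding part of the integral in (11).

It follows from (11) that $P\{\max S>u''\}=\mathcal E_{g_\ell}(u'')+\text{negligible}$. Passing from $g$ to $g_\ell$ changes each $\mathcal L_j$ by $O(\ell^\alpha)$. It changes the volume by $-\frac12\ell^\alpha\int\operatorname{tr}\Lambda_t\,dt+O(\ell^{2\alpha})$. The change of level has relative effect $o(u\eta)=o(\ell^\alpha)$. Therefore

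$$P\{\max S>u''\}=\mathcal E_g(u)-\ell^\alpha\rho_d(u)\Big\{\frac12\int_T\operatorname{tr}\Lambda_t\,dt+o(1)\Big\}. \tag{16}$$

Now write $z=u''-\eta y$ and $\Psi=\eta^{-1}(\max X/a-z)$. Then $\max X>u'$ means $\Psi>y$, and $\max S>u''$ means $y<0$. On our region,

$$|\Psi|\le\sup_s\{2|Y(s)|-cD(s,t)^2/\ell^2\}.$$

For every $c>0$, the right side has a Gaussian tail uniformly in $t$ and $u$. This follows by applying (E1) on balls of radius $\ell$, of which $O(k^d)$ suffice to cover the points within distance $k\ell$ of $t$.

Fix $(t,y,w)$. By (14), $\eta^{-1}(S(\exp_t\ell h)-z)\to-|h|^2/2$ locally uniformly. By stationarity of the $Y_j$, the field $Y(\exp_t\ell h)$ converges weakly to $Y_{\mu_t}(h)$ on compact sets. The tail bound above, with $c/2$ in place of $c$, makes the maximizing $h$ tight. Thus $\Psi$ converges in law to

$$\Psi_t=\sup_h\{Y_{\mu_t}(h)-|h|^2/2\}.$$

The ratio of (15) to $u\rho_d(u)$ tends to 1 and is at most $C(1+|y|)^de^{|y|}$ on our region. Also $|P\{\Psi>y\}-1\{y<0\}|\le Ce^{-cy^2}$. Dominated convergence now gives

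$$\frac{P\{\max X>u'\}-P\{\max S>u''\}}{u\eta\,\rho_d(u)}\to\int_T\int_{-\infty}^\infty\big(P\{\Psi_t>y\}-1\{y<0\}\big)dy\,dt=\int_TE\Psi_t\,dt.$$

Since $u\eta=\ell^\alpha$ and $H(\mu_t)=\frac12\operatorname{tr}\Lambda_t-E\Psi_t$, this and (16) prove (c). ■

Proof of Proposition 2.3.1: *Existence of $H$.* Write

$$\|\kappa\|=\sup_{h\ne0}\frac{|\kappa(h)|}{|h|^2(1+|h|)^2}.$$

Apply Lemma 2.3.3 on a flat torus with its standard charts, first with all $\mu_j=\mu$ and then with all $\mu_j=\mu'$. Compare the resulting fields in both directions by Lemma 2.3.2, which is possible because $\delta=o(\eta)$. Letting $u\to\infty$ gives

$$|H(\mu)-H(\mu')|\le C_A\|\kappa_\mu-\kappa_{\mu'}\|,\qquad\mu,\mu'\in\mathcal M(A). \tag{17}$$

For $\kappa$ as in (8), let $|\nu|$ be the mass of $\nu$. All the $\mu^n_\kappa$ belong to $\mathcal M(C|\nu|)$. Since $0\le\cos x-1+x^2/2\le\min(x^2,x^4)$,

$$\|\kappa-\kappa_{\mu_\kappa^n}\|\le C|\nu|(n^{-\alpha}+n^{\alpha-2}). \tag{18}$$

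So $H(\mu_\kappa^n)$ is a Cauchy sequence, and its limit depends only on $\kappa$. Inequality (17) extends to these limits. The mass $|\nu|$ is proportional to the mean of $\kappa$ on the unit sphere, so it is bounded over the family $\kappa_t$. In particular $H(\kappa_t)$ is continuous in $t$.

*The expansion.* First we check that $Z\in\mathcal G(K)$ for some $K$. The bounds on $1-r$ follow from (7) and compactness. Also by (7), $r$ differs from the smooth correlation $\Theta_0(s)\cdot\Theta_0(t)$ by $O(D^{2+\alpha})$. In charts, therefore,

$$E(Z(x+h)-2Z(x)+Z(x-h))^2=O(|h|^{2+\alpha}).$$

A bounded continuous function with second differences $O(|h|^{1+\alpha/2})$ has a gradient which is Hölder of order $\alpha/2$, with a corresponding bound on its norm (Stein (1970), Chapter V, §4). Applying this locally to $E[Z(x)U]$, uniformly over $EU^2\le1$, gives the required bound for $\nabla Z$.

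Given $\epsilon>0$, choose $n$ so that (18) is at most $\epsilon$ for every $\kappa_t$. Choose normal charts centered at points $t_j$, so small that they are 2-Lipschitz and $\|\kappa_{t_j}\circ dx_j(t)-\kappa_t\|\le\epsilon$ on $U_j$. Take $\mu_j=\mu^n_{\kappa_{t_j}}$. Then $\|\kappa_{\mu_t}-\kappa_t\|\le C\epsilon$ for all $t$, and neither $A$ nor $K$ depends on $\epsilon$.

By homogeneity, $\kappa_t(h)=\ell^{2+\alpha}\kappa_t(h/\ell)$. The remainder in (7) is $o(1)\ell^\alpha\Gamma$, as one sees by treating $|h|\le\ell^{1/2}$ and $|h|>\ell^{1/2}$ separately. By Lemma 2.3.3(b), the correlations of $Z$ and $X$ therefore differ by at most $C\epsilon\ell^\alpha\Gamma$ for large $u$.

Lemma 2.3.2 places $P\{M>u\}$ between $P\{\max X>u+4\delta\}$ and $P\{\max X>u-4\delta\}$, up to an error $C\epsilon\ell^\alpha\rho_d(u)$. Lemma 2.3.3(c) and (17) then yield

$$\limsup_{u\to\infty}\Big|\frac{\mathcal E_g(u)-P\{M>u\}}{\ell^\alpha\rho_d(u)}-\int_TH(\kappa_t)dt\Big|\le C\epsilon .$$

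Let $\epsilon\to0$ and use (2) to obtain (10).

*Positivity.* We use the Sudakov–Fernique inequality in the form given by Vitale (2000). If the increments of one continuous centered Gaussian field have variances no larger than those of another, then their expected suprema are ordered in the same way, even after a common deterministic function is added.

Suppose $\kappa_\mu\ge\kappa_{\mu'}$. Let $\xi$ and $\xi'$ be copies of $\nabla Y_\mu(0)$ and $\nabla Y_{\mu'}(0)$, independent of the fields. The increments of $Y_\mu(h)+\xi'\cdot h$ have variances no larger than those of $Y_{\mu'}(h)+\xi\cdot h$. Add $-|h|^2/2$ to both fields, complete the squares, and use stationarity. The result is

$$\kappa_\mu\ge\kappa_{\mu'}\quad\Longrightarrow\quad H(\mu)\ge H(\mu'). \tag{19}$$

Hence $H(\kappa)$ is at least the value of $H$ for the part of the measure of $\kappa$ lying in $k\le|\omega|\le2k$. The corresponding field is $k^{-1-\alpha/2}Y(kh)$, where $Y$ is the field for $k=1$. With $b=k^{1-\alpha/2}$, this gives

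$$k^2H(\kappa)\ge\tfrac12b^2E|\nabla Y(0)|^2-E\sup_x\{bY(x)-\tfrac12|x|^2\}.$$

By (E1), the last expectation is $O(b^{2/(2-\theta)})=o(b^2)$. If $\kappa\ne0$, the right side is positive for large $k$. ■

Since $\rho_{d-j}(u)/\rho_d(u)$ has order $u^{-j}$, Proposition 2.3.1 shows which terms of $\mathcal E_g$ can be trusted. The term $\mathcal L_{d-j}\rho_{d-j}$ is valid when $j<\gamma$. Unless $\kappa_t$ vanishes for every $t$, the terms with $j\ge\gamma$ are of no larger order than the error.

## 3 Examples in one dimension

**Periodic splines.** For the linear spline, the correlation found by Luo and Wahba is

$$G_1(h)=1-30h^2+60|h|^3-30h^4,\qquad|h|\le1.$$

Its minimum is $-7/8$. Here $\alpha=1$, $\lambda=60$ and $\sigma^2=720$, so that $\sigma^4/(24\lambda^3)=1/10$. On $[0,h]$ with $h<1$ (where $\chi=1$), or on the whole circle (where $h=1$ and $\chi=0$), Proposition 2.2.1 gives

$$P\{\sup|Z|>u\}=2\chi\bar\Phi(u)+\frac{h\sqrt{60}}\pi e^{-u^2/2}\Big(1-\frac1{10u^2}+o(u^{-2})\Big). \tag{20}$$

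For the cubic spline, $\lambda=40$ and (3) holds with $\sigma=0$ for every $\alpha<2$. The relative error of Rice's formula is then smaller than every power of $u$, in agreement with the smooth theory. In both cases the leading constant is $h\sqrt{2C_i}/\pi$, with $C_i=30$ or $20$. The expression $h\sqrt{2C_i/\pi}$ in Proposition 2.3.2 of Luo and Wahba (1995) should be corrected accordingly.

**A MARS knot.** Let the design have a continuous positive density $p$ on $[0,1]$. Suppose that $1$ and $x$ are already in the model, and that $(x-t)_+$ is added with $t\in[t_0,t_1]\subset(0,1)$. Let $\psi_t$ be the residual of $(x-t)_+$ in $L_2(p)$, and let $q(t)=\|\psi_t\|$.

The derivative $\psi_t'$ is the residual of $-1\{x>t\}$, so

$$\|\psi'_{t+h}-\psi'_t\|^2=p(t)|h|+o(|h|).$$

The functions $\|\psi_t'\|^2$ and $\langle\psi_t,\psi_t'\rangle$ are Lipschitz. Hence $\lambda=(\|\psi_t'\|^2-q'^2)/q^2$ is Lipschitz, and (3) holds with $\alpha=1$ and $\sigma^2=p/q^2$. Kinks at distinct points are linearly independent modulo linear functions, and so are a kink and a jump. It follows that $|r|<1$ off the diagonal and that $\lambda>0$. Thus

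$$P\{\sup|Z|>u\}=2\bar\Phi(u)+\frac{e^{-u^2/2}}\pi\Big\{\int_{t_0}^{t_1}\lambda^{1/2}dt-\frac1{24u^2}\int_{t_0}^{t_1}\frac{p^2}{q^4\lambda^{5/2}}dt+o(u^{-2})\Big\}.$$

For the uniform design, $q^2=t^3(1-t)^3/3$ and $\lambda=3/(4t^2(1-t)^2)$. The expansion becomes

$$P\{\sup|Z|>u\}=2\bar\Phi(u)+\frac{\sqrt3}{2\pi}\log\frac{t_1(1-t_0)}{t_0(1-t_1)}\;e^{-u^2/2}\Big(1-\frac8{9u^2}+o(u^{-2})\Big).$$

## 4 Application to the torus and the sphere

Two rules for $H$ follow from (9) and (17). Replacing $Y(h)$ by $c^2Y(h/c)$ multiplies $H$ by $c^2$, so

$$H(b\kappa)=b^{2/(2-\alpha)}H(\kappa).$$

Also, if $\kappa(h)=\sum\kappa_i(h_i)$, the supremum in (9) separates and $H(\kappa)=\sum H(\kappa_i)$.

For the periodic linear spline in arc length, $\kappa(h)=|h|^3/\sqrt{60}$. Comparing (10) with (20) gives $H(|h|^3)=6$ when $d=1$.

**Tensor products.** Take as basis functions the products of $d$ periodic linear spline kernels, with a uniform design on the torus. Then $r(s,t)=\prod G_1(s_i-t_i)$ and the metric is flat. In orthonormal coordinates $\kappa(h)=\sum|h_i|^3/\sqrt{60}$, and so

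$$P\{\sup|Z|>u\}=2\cdot60^{d/2}\rho_d(u)\Big(1-\frac d{10u^2}+o(u^{-2})\Big).$$

**The sphere.** Let $x$ and $t$ lie on the unit sphere $S^d$, with a uniform design, and take the linear spline ridge functions $R(x,t)=(x\cdot t)_+$. The correlation at angle $\vartheta$ is the arc-cosine kernel (Cho and Saul (2009)),

$$\frac{\sin\vartheta+(\pi-\vartheta)\cos\vartheta}\pi=1-\frac{\vartheta^2}2+\frac{\vartheta^3}{3\pi}+O(\vartheta^4).$$

Proposition 2.3.1 applies with $\alpha=1$ and $H(\kappa_t)=H_d/(9\pi^2)$, where $H_d=H(|h|^3)$ in $\mathbb R^d$. On the globe, where $d=2$,

$$P\{\sup|Z|>u\}=\frac{4e^{-u^2/2}}{\sqrt{2\pi}}\Big\{u+\Big(1-\frac{H_2}{9\pi^2}\Big)\frac1u+o(1/u)\Big\}.$$

The Euler characteristic formula would give 1 as the coefficient of $1/u$.

The constant satisfies $6d\le H_d\le6d^2$. Since $\sum|h_i|^3\le|h|^3\le\sqrt d\sum|h_i|^3$, it is enough to extend (19) to these functions. Suppose that $\kappa>\kappa'$ away from the origin, both being of the form (8) with $\alpha=1$, and fix $n$. The function $\kappa_{\mu^n_{\kappa'}}$ is at most $C_n\min(|h|^2,|h|^4)$. For each $k>0$, the frequencies $k\le|\omega|\le2k$ contribute at least $c\min(k^{-1}|h|^2,k|h|^4)$ to $\kappa$.

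Using one large and one small $k$, we find that $\kappa_{\mu^m_\kappa}\ge\kappa_{\mu^n_{\kappa'}}$ outside a fixed annulus, for all large $m$. On the annulus the same inequality follows from (18). Thus (19) gives $H(\kappa)\ge H(\kappa')$, and the scaling rule removes the need for strict inequality.

## 5 Discussion

The expansions concern a single basis function, with $n\to\infty$ before $u\to\infty$, as in Luo and Wahba (1995). No rate is given for the remainders, and boundaries are treated only in one dimension. We have closed forms for the constant only when $\alpha=1$ and the problem is one-dimensional or of product type. The supremum in (9) is the Hopf–Lax formula for the inviscid Burgers equation with a random initial potential. That equation is exactly solvable for Brownian initial velocity on the line (Bertoin (1998)), which may explain why these cases are the explicit ones.

A tail expansion does not determine the degrees of freedom $E\sup Z^2$, but elementary bounds are available for the two periodic bases on the whole circle. With $m=1$ for the linear spline and $m=2$ for the cubic spline,

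$$Z(t)=\sum_{k\ge1}a_kA_k\cos(2\pi kt-\phi_k),\qquad a_k=k^{-2m}\zeta(4m)^{-1/2}.$$

Here $\zeta$ is the Riemann zeta function, the $A_k^2$ are $\chi^2_2$ variables, the phases are uniform, and all are independent. For $m=2$, the bound $\sup|Z|\le\sum a_kA_k$ gives $E\sup Z^2\le2+\pi/12$.

For a lower bound, evaluate $Z$ at the maximizer of the first harmonic and at the opposite point. If $O$ and $N$ are the sums of the odd and even harmonics at the first point, then $\sup|Z|\ge|O|+|N|$. These two sums are independent, $EO=a_1\sqrt{\pi/2}$, and $N$ is centered normal with variance $16^{-m}$. Hence

$$E\sup Z^2\ge1+a_1^2+2a_14^{-m}.$$

The limiting cost of a cubic basis function therefore lies between 2.12 and 2.27, and that of a linear one exceeds 2.40. This confirms the ordering proposed by Luo and Wahba. It does not support their upper bound of 2 for the cubic case. The $\chi^2_2$ approximation behind that bound does not apply, because $t$ is not identified when $a=0$.

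## Appendix: The value of $J_1$

The problem here is the first passage of a randomly accelerated particle under a constant force, which was studied by Burkhardt (2008). We compute the one moment that we need from the following result.

**Theorem** (McKean (1963)) Let $U$ be Brownian motion started at $v>0$, and let $\tau$ be the first positive zero of $\int_0^xU(y)dy$. Then $(\tau,-U(\tau))$ has density

$$p_v(x,z)=\frac{\sqrt3\,z}{\pi x^2}\exp\Big(-\frac{2(v^2-vz+z^2)}x\Big)\operatorname{erf}\Big(\sqrt{6vz/x}\Big),\qquad x,z>0.$$

For all but countably many $v$, $P\{V_1>v\}$ is the probability that $\int_0^x(v+y-B(y))dy$ has a positive zero. Removing the unit drift by Girsanov's theorem, we obtain

$$J_1=\int_0^\infty vP\{V_1>v\}dv=\iiint v\,e^{-v-z-x/2}p_v(x,z)\,dx\,dz\,dv .$$

Use the identities

$$\operatorname{erf}\sqrt{b/x}=2\sqrt{\frac b{\pi x}}\int_0^1e^{-by^2/x}dy,\qquad\int_0^\infty x^{-5/2}e^{-x/2-c^2/(2x)}dx=\sqrt{2\pi}\,\frac{1+c}{c^3}e^{-c}.$$

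Put $v=\rho s$, $z=\rho(1-s)$, $q=s(1-s)$ and $m^2=1-3q(1-y^2)$, so that $c=2\rho m$. Integrating over $x$ and then over $\rho$ gives

$$J_1=\frac3{2\pi}\int_0^1\!\!\int_0^1q^{3/2}\frac{1+6m}{m^3(1+2m)^3}\,dy\,ds .$$

The map $(a,b)=(2s-1,\,2y\sqrt q)$ takes the square onto the upper half of the unit disc. Under it,

$$q^{3/2}dy\,ds=\tfrac1{16}(1-a^2)\,da\,db,\qquad4m^2=1+3(a^2+b^2).$$

Passing to polar coordinates and putting $k=2m$, we find

$$J_1=\frac1{24}\int_1^2\frac{(7-k^2)(1+3k)}{k^2(1+k)^3}dk=\frac1{24}\int_1^2\Big(\frac7{k^2}-\frac{10}{(1+k)^2}-\frac{12}{(1+k)^3}\Big)dk=\frac1{24}.$$
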